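\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fs}{\mathfrak s}
\newcommand{\KK}{\mathcal K}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Stabilization by actuators of vanishing volume]{Semiglobal stabilization of semilinear heat equations by actuators of vanishing total volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semilinear heat equation in the unit cube of $\R^d$, with a reaction term of growth $p$, is controlled through the indicator functions of $M$ small cubes of total volume $v$. It is asked how $M$ has to grow, as $v\to0$, in order to stabilize a fixed ball of bounded initial states. For an explicit oblique projection feedback, a bounded $M$ suffices if $(d-2)p<d$, the order $(\log\frac1v)^{(d-2)/2}$ suffices if $(d-2)p=d$, and the order $v^{-((d-2)p-d)/(2p)}$ suffices otherwise. For the reaction $\beta y-|y|^{p-1}y$ with unstable origin, and for $|y|^p$ with large data, no placement of the cubes and no control can improve these orders. For an absorbing power with $(d-2)p\ge d$ and a regular grid of the borderline order, unconstrained controls act in the limit exactly as distributed controls subject to a pointwise bound, and the linear feedback turns into a saturated one. For regular grids and Neumann boundary conditions, this gives the leading constant for both reactions above. For example, the least number that stabilizes the three-dimensional Chafee--Infante equation globally is asymptotic to $\frac{\beta^{3/2}}{9\sqrt2\,\pi}\sqrt{\log\frac1v}$.
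\end{abstract}

\maketitle

\section{Introduction}

Reaction--diffusion processes are often controlled by devices which are much smaller than the spatial domain. We consider the model
\begin{equation}\label{sys}
 \partial_ty-\Delta y=f(t,x,y)+u,\qquad y(0)=y_0\in L^\infty(\Omega),\qquad \Omega=(0,1)^d,
\end{equation}
under homogeneous Dirichlet or Neumann boundary conditions. Throughout, $f$ is measurable, is locally Lipschitz in $y$ uniformly in $(t,x)$, and satisfies, for some $p>1$,
\begin{equation}\label{growth}
 |f(t,x,y)|\le C_f(|y|+|y|^p).
\end{equation}
Thus the free dynamics may blow up.

The actuators are those in \cite{KR,Rod}. Let $N\ge1$ be an integer, let $v\in(0,1)$, and set
\[
 M=N^d,\qquad h=1/N,\qquad \rho=v^{1/d}h,\qquad Q=(-\tfrac12,\tfrac12)^d .
\]
We divide $\Omega$ into $M$ cells $Q_j=x_j+hQ$ and place the cube $\omega_j=x_j+\rho Q$ in the middle of each. The set $\omega=\bigcup_j\omega_j$ has volume $v$. The span of the actuators $1_{\omega_j}$ is denoted by $U_M$.

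Let $E_M$ be the span of the products of the first $N$ one-dimensional eigenfunctions, and let $P^E$ be the oblique projection in $L^2(\Omega)$ onto $U_M$ along $E_M^\perp$. Rodrigues \cite{Rod} introduced a nonlinear feedback which, for \eqref{sys}, reads
\begin{equation}\label{feedN}
 u=-P^E\bigl(f(t,\cdot,y)+\lambda y\bigr).
\end{equation}
For polynomial nonlinearities and $d\le3$, with $p<5$ if $d=3$, he proved that it stabilizes any given ball of $H^1$ initial states once $M$ is large. We consider also the linear feedback
\begin{equation}\label{feedL}
 u=-\lambda Py,\qquad Pz\coloneqq\sum_{j=1}^M\Bigl(\rho^{-d}\int_{Q_j}z\Bigr)1_{\omega_j}.
\end{equation}
Here $P$ is the oblique projection onto $U_M$ along the functions with zero mean on every cell.

In \cite{Rod} the volume $v$ can be prescribed arbitrarily, and it is remarked that a smaller volume may call for more actuators, because the norm of $P^E$ increases. We ask whether this is a property of the system or only of the proof: \emph{how many actuators are really needed as their total volume tends to zero?}

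\subsection{The main results}
Let $p'=\frac p{p-1}$. We call $p$ subcritical, critical, or supercritical if $(d-2)p$ is smaller than, equal to, or larger than $d$. In these three cases, respectively, we set
\[
 \fm(v)\coloneqq\begin{cases}1,\\ (\log\frac\ex v)^{(d-2)/2},\\ v^{1-d/(2p')},\end{cases}
 \qquad
 \fc(\rho)\coloneqq\begin{cases}1,\\ (\log\frac\ex\rho)^{-(d-2)/2},\\ \rho^{d-2p'},\end{cases}
 \qquad\text{and}\qquad \kappa\coloneqq M\fc(\rho).
\]
A \emph{control} is a function $u$ which is bounded on $(0,T)\times\Omega$ for each $T$; no bound is prescribed. It \emph{drives $y_0$ to zero} if the solution is global and tends to zero in $L^1(\Omega)$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\alpha_1\in\{0,d\pi^2\}$ for the first eigenvalue of $-\Delta$.

\begin{theorem}\label{T:order}
Let $d\ge1$ and $p>1$, with either boundary condition.
\begin{enumerate}
\item[(a)] Let \eqref{growth} hold and let $R,\mu>0$. There are $\lambda,C_*,C>0$, independent of $(M,v)$, such that for $M\ge C_*\fm(v)$ and $\|y_0\|_\infty\le R$ the solution of \eqref{sys} with the feedback \eqref{feedL} is global and
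\[
 \|y(t)\|_p\le C\ex^{-\mu t}\|y_0\|_\infty,\qquad t\ge0.
\]
The same holds with the feedback \eqref{feedN} if $M\ge C_*\fm(v)(1+\log\fm(v))^{d^2/2}$.
\item[(b)] Let $(d-2)p\ge d$. Let either $f=\beta y-|y|^{p-1}y$ with $\beta>\alpha_1$ and $R>0$, or $f=|y|^p$ with $R$ large enough. There is $c_*>0$ with the following property. Take any $M\le c_*\fm(v)$ cubes or balls in $\Omega$, of arbitrary sizes and positions, whose volumes add up to at most $v$. Then some $y_0$ with $\|y_0\|_\infty\le R$ is driven to zero by no control supported in their union.
\end{enumerate}
\end{theorem}

In part (b) the controls need not be finite-dimensional. The reason behind it is that the nonlinearity absorbs a strong input before the input leaves the vicinity of a small actuator. To describe this exactly, we assume that
\begin{equation}\label{absorb}
\begin{gathered}
 (d-2)p\ge d,\qquad f(t,x,y)=g(t,x,y)-|y|^{p-1}y,\\
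 g(t,x,0)=0,\qquad |g(t,x,y)-g(t,x,z)|\le C_g|y-z|,
\end{gathered}
\end{equation}
and we take a sequence of grids $(M_n,v_n)$ of the borderline order, that is,
\begin{equation}\label{seq}
 v_n\to0\qquad\text{and}\qquad \kappa_n\to\kappa_\infty\in(0,+\infty).
\end{equation}
In Section~\ref{sS:profiles} we define an odd, nondecreasing, bounded function $\Theta$, depending only on $(d,p)$. Its supremum is denoted by $\Theta_\infty$. We set
\[
 \fs(w)\coloneqq\kappa_\infty\Theta(w/\kappa_\infty)\qquad\text{and}\qquad K\coloneqq\kappa_\infty\Theta_\infty .
\]
For instance, if $d=p=3$, then $\Theta_\infty=2\sqrt2\,\pi$ and $\fs(w)=w/\sqrt{1+w^2/K^2}$.

\begin{theorem}\label{T:limit}
Let \eqref{absorb} and \eqref{seq} hold, with either boundary condition. Fix $T>0$ and $y_0\in L^\infty(\Omega)$, and let $y_n$ solve \eqref{sys} with a control $u_n$ supported in the $n$th set $\omega$.
\begin{enumerate}
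\item[(a)] Whatever the controls $u_n$ are, a subsequence of $y_n$ converges in measure, uniformly in $t\in[0,T]$, to the solution of \eqref{sys} with some control satisfying $|u|\le K$ in $(0,T)\times\Omega$.
\item[(b)] If $u_n=Pw$ with $w\in L^\infty((0,T)\times\Omega)$, then $y_n$ converges in $C([0,T];L^1(\Omega))$ to the solution with $u=\fs(w)$. Every solution with $|u|\le K$ is the limit of solutions with controls taking values in $U_{M_n}$.
\item[(c)] If $u_n=P\KK(y_n)$ with a Lipschitz function $\KK\colon\R\to\R$, then $y_n$ converges in $C([0,T];L^1(\Omega))$ to the solution with the feedback $u=\fs(\KK(y))$. The convergence is uniform for $y_0$ in bounded subsets of $L^\infty(\Omega)$.
\end{enumerate}
\end{theorem}

So a control constraint appears in the limit although none was imposed. It determines the leading constant in the number of actuators. Let $M_*(v,R)$ be the least $M=N^d$ such that every $y_0$ with $\|y_0\|_\infty\le R$ is driven to zero by some control supported in the grid set $\omega$.

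\begin{theorem}\label{T:const}
Let $(d-2)p\ge d$, with Neumann boundary conditions. Suppose that either
\begin{enumerate}
\item[(A)] $f=f(y)$ satisfies \eqref{absorb} and $0<R\le+\infty$, or
\item[(B)] $f=|y|^p$ and $0<R<+\infty$,
\end{enumerate}
and that $K_R\coloneqq\sup_{|s|\le R}f(s)\sign s$ is positive. Then
\[
 \lim_{v\to0}\frac{M_*(v,R)}{\fm(v)}=
 \begin{cases}
 d^{-(d-2)/2}\,K_R/\Theta_\infty,&\text{if $p$ is critical},\\
 (K_R/\Theta_\infty)^{d/(2p')},&\text{if $p$ is supercritical}.
 \end{cases}
\]
\end{theorem}

The constant is attained by explicit feedbacks with values in $U_M$, with any prescribed exponential rate; see Theorem~\ref{T:thr}. In case (A) the linear feedback \eqref{feedL} attains it.

\subsection{Motivation and comparison to previous works}
Oblique projection feedbacks were introduced for linear systems in \cite{KR}, and the norm of $P^E$ was studied in \cite{RS}. The sufficient condition in \cite{Rod} asks an eigenvalue of order $M^{2/d}$ to dominate the square of this norm, which is at least of order $1/v$. Hence it needs $M\gtrsim v^{-d/2}$. The later feedbacks in \cite{KRW,AKR} rely on a large Poincar\'e-like constant on $U_M^\perp$. For $d\ge3$ that constant is large only if $M\rho^{d-2}$ is, which means $M\gtrsim v^{-(d-2)/2}$. In three dimensions these conditions give $v^{-3/2}$ and $v^{-1/2}$. Theorem~\ref{T:order} gives $1$, $\sqrt{\log(1/v)}$, and $v^{-1/8}$ for quadratic, cubic, and quartic reactions. Stabilization by point actuators, which is the limiting case $v=0$, is known for linear equations \cite{KRW2,AKR2}. Feedbacks built on cell averages go back to \cite{AzT}. In \cite{AKR} a saturation is part of the design, whereas here it is produced by the equation.

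The exponent $\frac d{d-2}$ and the capacity of the space $W^{2,p'}$ come from the theory of removable singularities of Brezis and V\'eron \cite{BV} and Baras and Pierre \cite{BP}. We use the test functions of the latter. Estimates which do not depend on the control were used in \cite{FZ,AnT} to show that superlinear terms obstruct controllability from a fixed subdomain. Marcus and Ponce \cite{MP} studied the loss of part of a weakly convergent source in elliptic equations with absorption. In their language, Theorem~\ref{T:limit}(b) computes a parabolic reduced limit. Our cell correctors follow the idea behind the ``strange term'' of Cioranescu and Murat \cite{CM}; see \cite{DGS} for nonlinear versions. Their critical scaling is $M\rho^{d-2}\asymp1$, while under \eqref{seq} we have $M\rho^{d-2}\to0$. The logarithmic barriers in the Appendix are modeled on the asymptotics in \cite{Ver}.

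To our knowledge, the sharp relation between number and volume, the description of all limit trajectories by a control constraint, and the leading constant are new.

\subsection{Contents and general notation}
Section~\ref{S:prelim} collects the tools. Sections~\ref{S:stab} and~\ref{S:cap} prove the two parts of Theorem~\ref{T:order}. Theorem~\ref{T:limit} is proved in Section~\ref{S:limit}, and Theorem~\ref{T:const} in Section~\ref{S:const}. Section~\ref{S:ex} contains examples and remarks. The proofs of three auxiliary propositions are postponed to the Appendix.

We write $k=\frac1{p-1}$, $\sigma(s)=|s|^{p-1}s$, and $s_+=\max\{s,0\}$. For critical $p$ we have $k=\frac{d-2}2$ and $2p'=d$. The arguments $(t,x)$ of $f$ are often omitted. Constants $C,C_i$ never depend on $(M,v)$.

\section{Preliminaries}\label{S:prelim}

\subsection{Solutions and reflections}
States and sources are extended to $2$-periodic functions on $\R^d$ by reflections $x\mapsto x^*$ in the faces of $\Omega$. The reflections are odd in the Dirichlet case and even in the Neumann case. For an odd reflection we put $f(t,x^*,y)=-f(t,x,-y)$, which preserves \eqref{growth} and \eqref{absorb}. The cells and the actuators extend to $h$-periodic families. The operator $\ex^{t\Delta}$ is the convolution with the Gaussian kernel $H_t$ of $\R^d$.

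Solutions are bounded mild solutions. For every control and every feedback in this paper they exist, are unique, and continue as long as they stay bounded. For $t>0$ they satisfy the equation almost everywhere. We use the comparison principle and Kato's inequality freely. We also use the following consequence of regularity theory and the Arzel\`a--Ascoli theorem, for $2$-periodic functions and $0\le t\le T$:
\begin{equation}\label{comp}
 z_n\overset{*}{\rightharpoonup}0\text{ in }L^\infty\quad\Longrightarrow\quad
 \int_0^t\ex^{(t-s)\Delta}z_n(s)\,\ed s\to0\ \text{ uniformly}.
\end{equation}
The same is true of $(1-\Delta)^{-1}z_n$ if $z_n$ does not depend on time.

\subsection{Actuators and capacity}
Since $\rho^d=v/M$, in the subcritical, critical, and supercritical cases we have, respectively,
\begin{equation}\label{kappa}
 \kappa=M,\qquad \kappa=M\bigl(1+\tfrac1d\log\tfrac Mv\bigr)^{-k},\qquad \kappa=\bigl(M/\fm(v)\bigr)^{2p'/d}.
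\end{equation}

Let $\capa$ be the Bessel capacity $C_{2,p'}$ in $\R^d$, with $(d-2)p\ge d$. We need the following facts \cite[Sects.~2.3, 3.3, 5.1]{AH}. It is monotone, subadditive, and invariant under isometries. A closed ball or cube of volume $r^d\le1$ has capacity at most $C\fc(r)$. If $S$ is compact and $\capa S<\delta$, there is $\xi\in C_c^\infty(\R^d)$ with
\begin{equation}\label{capfun}
 0\le\xi\le1,\qquad \xi=1\text{ near }S,\qquad \|\xi\|_{W^{2,p'}(\R^d)}^{p'}\le C\delta .
\end{equation}

\subsection{Auxiliary estimates for the projections and the heat semigroup}
The controlled state has a peak at each actuator, and we measure it with a weight having the same peaks. Let $\nu=d-2$ if $d\ge3$, and $\nu=\frac1{2p}$ if $d\le2$. For $x\in Q_j$ set
\[
 D(x)\coloneqq\rho+|x-x_j|,\qquad W(x)\coloneqq h^dD(x)^{-\nu},
\]
and define the norms
\[
 \|z\|_h\coloneqq\max_j h^{-d}\int_{Q_j}|z|,\qquad \|z\|_*\coloneqq\|z\|_h+\|h^{-d}D^dz\|_\infty .
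\]

\begin{proposition}\label{P:norms}
With $C=C(d,p)$, we have
\begin{gather*}
 \|1\|_*\le C,\qquad \|W\|_*\le Ch^{d-\nu}\le Ch^{1/2},\qquad \|W^p\|_*\le C\kappa^{1-p},\\
 \|Pz\|_*\le C\|z\|_h,\qquad \|P^Ez\|_*\le C(\log\ex N)^d\|z\|_h .
\end{gather*}
\end{proposition}

\begin{proposition}\label{P:heat}
The following hold with constants depending only on $(d,p)$.
\begin{enumerate}
\item[(a)] $\ex^{t\Delta}(1+W)\le C_0(1+W)$ for all $t\ge0$.
\item[(b)] If $\|z(s)\|_*\le1$ for all $s$, then $\int_0^\tau\ex^{s\Delta}|z(s)|\,\ed s\le C(\tau+W)$ for $0<\tau\le1$.
\item[(c)] If, in addition, each $z(s)$ has zero mean on every cell, or each $z(s)$ is orthogonal to $E_M$, then $\int_0^\infty\ex^{-s}|\ex^{s\Delta}z(s)|\,\ed s\le C(h+W)$.
\end{enumerate}
\end{proposition}

The proofs are in Sections~\ref{A:norms} and~\ref{A:heat}. Note that the bounds for the projections do not depend on $v$. The volume enters only through $\|W^p\|_*$.

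\section{Stability of the closed-loop system}\label{S:stab}

Let $\Lambda=1$ for the feedback \eqref{feedL}, and $\Lambda=(\log\ex N)^d$ for the feedback \eqref{feedN}.

\begin{theorem}\label{T:stab}
Let \eqref{growth} hold. There is $C_1=C_1(d,p,C_f)\ge1$ with the following property. Let $R,\mu>0$, let $\lambda\ge\mu+C_1(1+R^{p-1})$, and put $b=C_1\Lambda\lambda$. Suppose that
\begin{equation}\label{suff}
 b^2h\le1\qquad\text{and}\qquad \kappa\ge b^{p'}R .
\end{equation}
If $|y_0|\le r(1+W)$ with $0<r\le R$, then the closed-loop solution is global and
\begin{equation}\label{point}
 |y(t)|\le4C_0r\,\ex^{-\mu t}(1+bW),\qquad t\ge0 .
\end{equation}
\end{theorem}

For given actuators $W$ is bounded, so the decay holds also in $L^\infty(\Omega)$.

\subsection{Proof of Theorem~\ref{T:stab}}
Let $Y=4C_0r$ and $A=1+R^{p-1}\le\lambda$. By Proposition~\ref{P:heat}(a), inequality \eqref{point} holds for small $t$. Suppose that it holds on $[0,t]$. Condition \eqref{suff} gives $bh^{1/2}\le1$ and $R^{p-1}b^p\kappa^{1-p}\le1$. Hence Proposition~\ref{P:norms} yields, for $s\le t$,
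\[
 \ex^{\mu s}\|y(s)\|_*\le CY,\qquad
 \ex^{\mu s}\|f(y(s))\|_*\le CY+CY^p(1+b^p\kappa^{1-p})\le CAY .
\]
We write the closed-loop system as
\[
 \partial_ty-\Delta y+\lambda y=z_0+z_1 .
\]
For \eqref{feedL}, let $z_0$ be the cellwise mean of $f(y)$, so that $z_1=f(y)-z_0+\lambda(y-Py)$ has zero mean on every cell. For \eqref{feedN}, let $z_0=0$, so that $z_1=(1-P^E)(f(y)+\lambda y)\in E_M^\perp$. In both cases
\[
 \ex^{\mu s}\|z_0(s)\|_\infty\le CAY,\qquad \ex^{\mu s}\|z_1(s)\|_*\le C\Lambda\lambda Y .
\]
Since $\lambda-\mu\ge1$, Duhamel's formula and Proposition~\ref{P:heat}(a),(c) give
\[
 \ex^{\mu t}|y(t)|\le\frac Y4(1+W)+C_2Y\frac A{\lambda-\mu}+C_2Y\Lambda\lambda(h+W),
\]
where $C_2\ge1$ depends only on $(d,p,C_f)$. With $C_1=8C_2$, the right-hand side is at most
\[
 Y\bigl(\tfrac14+\tfrac18+\tfrac{bh}8\bigr)+Y\bigl(\tfrac14+\tfrac b8\bigr)W\le\tfrac Y2(1+bW).
\]
The solution is continuous in $L^\infty(\Omega)$ for positive times. Therefore \eqref{point} holds on the whole interval of existence, and the solution is global. \qed

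\subsection{Proof of Theorem~\ref{T:order}(a)}
Fix $\lambda$ as in Theorem~\ref{T:stab} and take $r=\|y_0\|_\infty$. Under \eqref{suff} we have $\|bW\|_p\le Cb\kappa^{-1/p'}\le CR^{-1/p'}$, so \eqref{point} gives the claimed estimate.

It remains to check \eqref{suff}. The first inequality holds for all large $M$. The second has the form $\kappa\ge C\Lambda^{p'}$, and for subcritical $p$ it also holds for all large $M$. For the other exponents we use \eqref{kappa}, which in the critical case implies
\[
 \kappa\ge2^{-k}\min\bigl\{M/\fm(v),\,M(\log\ex M)^{-k}\bigr\}.
\]
If $\Lambda=1$, it is therefore enough that $M/\fm(v)$ be large. If $\Lambda=(\log\ex N)^d$, it is enough that $M(\log\ex M)^{-d^2/2}/\fm(v)$ be large. The stated lower bounds on $M$ ensure this when $C_*$ is large. \qed

\section{Control sets of small capacity}\label{S:cap}

The lower bound holds for control sets of any shape, once it is stated in terms of capacity.

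\begin{theorem}\label{T:cap}
Let $(d,p,f,R)$ be as in Theorem~\ref{T:order}(b). There is $\delta>0$ such that, for each compact $S\subset\overline\Omega$ with $\capa S<\delta$, some $y_0\in H^1(\Omega)$ with $\|y_0\|_\infty\le R$ is driven to zero by no control supported in $S$. For $f=|y|^p$, the solution blows up for every such control.
\end{theorem}

\subsection{Proof of Theorem~\ref{T:cap}}
Let $\delta\le1$, and let $\widetilde S$ be the even $2$-periodic extension of $S$. Take $\xi$ as in \eqref{capfun} for the set $\widetilde S\cap[-1,1]^d$. After multiplication by a fixed cutoff, it is supported in $(-2,2)^d$. The periodic function $\eta=\prod_{m\in\mathbb Z^d}(1-\xi(\cdot+2m))$ vanishes near $\widetilde S$. The Gagliardo--Nirenberg inequality $\|\nabla\xi\|_{L^{2p'}}^2\le C\|\xi\|_{L^\infty}\|\xi\|_{W^{2,p'}}$ gives, with integrals over one period,
\begin{equation}\label{eta}
 \int|1-\eta|^{p'}+|\nabla\eta|^{2p'}+|\Delta\eta|^{p'}\le C\delta .
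\end{equation}
Moreover, since $2p'-2=2p'/p$, Young's inequality gives, for every smooth $\zeta$ with values in $[0,1]$,
\begin{equation}\label{young}
 \Bigl|\int z\,\Delta(\zeta^{2p'})\Bigr|\le\frac12\int|z|^p\zeta^{2p'}+C\int|\nabla\zeta|^{2p'}+|\Delta\zeta|^{p'} .
\end{equation}

\smallskip\noindent\emph{The case $f=|y|^p$.}
Fix a nonzero $\eta_0\in C_c^\infty(\Omega)$ with values in $[0,1]$. Take $y_0=R\eta_0$ and $\zeta=\eta_0\eta$. For any control supported in $S$, the function $J(t)=\int_\Omega y(t)\zeta^{2p'}$ satisfies
\[
 \dot J\ge\tfrac12|J|^p-C,
\]
by \eqref{eta}, \eqref{young}, and H\"older's inequality. For small $\delta$ we have $J(0)\ge\frac R2\int_\Omega\eta_0^{2p'+1}$. Hence $J$ blows up if $R$ is larger than a constant depending only on $(d,p)$.

\smallskip\noindent\emph{The case $f=\beta y-\sigma(y)$.}
For $U>0$ let $\Phi_U\ge0$ be the periodic solution of
\[
 -\Delta\Phi_U+\Phi_U^p=U1_{\widetilde S}.
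\]
It is bounded, even, and nondecreasing in $U$. Testing with $\eta^{2p'}$ gives $\int\Phi_U^p\eta^{2p'}\le C\delta$. By \eqref{eta}, the set where $\eta<\frac12$ has measure at most $C\delta$ in one period. Thus $\Phi=\sup_U\Phi_U$ satisfies
\begin{equation}\label{Phismall}
 \int_\Omega\min\{\Phi,1\}^p\le C\delta .
\end{equation}
Let $\theta=2^{p'}$. Choose $C_3$ with $\theta(\beta s-s^p)\le C_3\min\{s,1\}$ for $s\ge0$, and put $\chi=C_3\min\{\Phi,1\}$. Then $\|\chi\|_d\to0$ as $\delta\to0$, uniformly in $S$.

Since $\beta>\alpha_1$, the equation $-\Delta\varphi=\beta\varphi-\varphi^p$ has a bounded positive solution under our boundary conditions. Choose $A\ge1$ such that $\varphi_A=A^{-k}\varphi\le R/2$, and consider
\begin{equation}\label{zeq}
 -\Delta z=\beta z-\sigma(z)-(A-1)z_+^p-\chi .
\end{equation}
For $\chi=0$ this is solved by $\varphi_A$, and the linearization there is $-\Delta-\beta+p\varphi^{p-1}$. This operator is injective, because $-\Delta-\beta+\varphi^{p-1}$ has the positive null function $\varphi$ and hence is nonnegative. The operator $(1-\Delta)^{-1}\colon L^d(\Omega)\to L^\infty(\Omega)$ is compact. So the Fredholm alternative and the implicit function theorem give, for small $\delta$, a solution $z\in H^1(\Omega)$ of \eqref{zeq}, with $\|z-\varphi_A\|_\infty\to0$ as $\delta\to0$.

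Take $y_0=z$. For $s\ge0$ we have $\sigma(z)-\sigma(z-\theta s)\ge2^{1-p}\theta^ps^p=2\theta s^p$. Thus $\underline y=z-\theta\Phi_U$ satisfies
\[
 -\Delta\underline y-\beta\underline y+\sigma(\underline y)
 \le-\chi+\theta(\beta\Phi_U-\Phi_U^p)-\theta U1_S\le-U1_S\qquad\text{in }\Omega.
\]
On the boundary, $\underline y$ is nonpositive in the Dirichlet case and has zero normal derivative in the Neumann case. Given a control supported in $S$ and a time $T$, choose $U$ to bound the control on $(0,T)$. Comparison gives
\[
 y(T)\ge z-\theta\Phi_U\ge z-\theta\Phi .
\]
The last function depends neither on $T$ nor on the control. By \eqref{Phismall}, its positive part is nonzero when $\delta$ is small. \qed

\subsection{Proof of Theorem~\ref{T:order}(b)}
Let the sets have volumes $r_j^d$, and let $S$ be the closure of their union. Then $\capa S\le C\sum_j\fc(r_j)$. For critical $p$, the bound $r_j\le v^{1/d}$ shows that the sum is at most $d^kM/\fm(v)$. For supercritical $p$, H\"older's inequality bounds it by $M^{2p'/d}v^{1-2p'/d}=(M/\fm(v))^{2p'/d}$. So Theorem~\ref{T:cap} applies if $c_*$ is small. \qed

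\section{The saturated limit system}\label{S:limit}

Here \eqref{absorb} and \eqref{seq} are assumed, $n$ is large, and the index $n$ is omitted from $h$, $\rho$, $v$, and $P$. Note that $\rho\to0$ and $h^d=\fc(\rho)/\kappa_n\to0$. The length
\[
 \ell\coloneqq h^{d/(d-2)}
\]
satisfies $\ell/h\to0$. It also satisfies $\rho/\ell\to0$, because $\fc(\rho)/\rho^{d-2}\to+\infty$.

By Kato's inequality, solutions $y,\tilde y$ of \eqref{sys} with sources $u,\tilde u$ satisfy
\begin{equation}\label{L1}
 \tfrac{\ed}{\ed t}\|y-\tilde y\|_1\le C_g\|y-\tilde y\|_1+\|u-\tilde u\|_1 .
\end{equation}
Note also that $\|Pz\|_1\le\|z\|_1$.

\subsection{Auxiliary results for a single actuator}\label{sS:profiles}
Let $G(x)=\gamma|x|^{2-d}$ be the fundamental solution of $-\Delta$, so that $\gamma^{-1}=(d-2)|\mathbb S^{d-1}|$. For $s\ge0$, let $\psi_s\ge0$ be the solution of
\[
 -\Delta\psi_s+\psi_s^p=s1_Q\quad\text{in }\R^d,\qquad \psi_s(x)\to0\quad\text{as }|x|\to+\infty .
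\]
We define the odd function $\Theta$ as follows, for $s>0$:
\begin{align*}
 \Theta(s)&\coloneqq s-\int_{\R^d}\psi_s^p,&&\text{if $p$ is supercritical},\\
 \Theta(s)&\coloneqq\bigl(s^{1-p}+\Theta_\infty^{1-p}\bigr)^{-k},\quad \Theta_\infty\coloneqq\gamma^{-1}(2k^2)^k,&&\text{if $p$ is critical}.
\end{align*}

\begin{proposition}\label{P:prof}
The function $\Theta$ is nondecreasing, $1$-Lipschitz, and bounded, and $\Theta'(0)=1$. For each $w\in\R$ there are bounded functions $\Phi^w$ and $F^w$, odd in $w$ and supported in $\{|x|\le h/3\}$, such that $\Phi^w\ge0$ for $w\ge0$ and
\[
 -\Delta\Phi^w+\sigma(\Phi^w)=v^{-1}w1_{\rho Q}-F^w\qquad\text{in }\R^d .
\]
Uniformly in $w\in\R$, as $n\to+\infty$, they satisfy
\begin{gather}
 |F^w|\le C,\qquad h^{-d}\int F^w=\fs(w)+o(1),\label{prof1}\\
 |\Phi^w(x)|\le Ch^d|x|^{2-d}\quad\text{for }|x|\ge\ell,\label{prof2}\\
 h^{-d}\int|\Phi^w|\le Ch^2|w|,\qquad h^{-d}\int|\Phi^w|^p\le|w|.\label{prof3}
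\end{gather}
\end{proposition}

The proof is in Section~\ref{A:prof}. Thus an input with cell mean $w$ delivers only $\fs(w)$ to the rest of the cell, and the remainder is absorbed in the peak $\Phi^w$.

For a constant $w\ge0$ we write $\Phi=\sum_j\Phi^w(\cdot-x_j)$ and $F=\sum_jF^w(\cdot-x_j)$, summing over all cells of $\R^d$. By \eqref{prof2},
\begin{equation}\label{minPhi}
 \|\min\{\Phi,1\}\|_1\le C(\ell/h)^d+Ch^2\to0,\qquad\text{uniformly in }w .
\end{equation}

\begin{lemma}\label{L:bar}
Let $y$ solve \eqref{sys} on $[0,T]$ with $|u|\le v^{-1}w1_\omega$. Let $\theta\in(1,2]$ and $B\ge0$. Then $z=y-\theta\Phi$ satisfies
\begin{equation}\label{bar}
 \partial_tz-\Delta z\le f(z)+\theta F+C_{\theta,B}\min\{\Phi,1\}\qquad\text{a.e. in }\{z\ge-B\}.
\end{equation}
The same holds for $z=-y-\theta\Phi$, with $-f(-z)$ in the place of $f(z)$. Moreover,
\begin{equation}\label{univ}
 |y(t)|\le C_\theta\bigl(1+\min\{\|y_0\|_\infty,t^{-k}\}\bigr)+\theta\Phi .
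\end{equation}
The constants do not depend on $w$, $T$, $y_0$, or $n$.
\end{lemma}

\begin{proof}
Since $u\le\theta v^{-1}w1_\omega$, we have $\partial_tz-\Delta z\le f(z+\theta\Phi)+\theta\Phi^p+\theta F$. For $z\ge-B$ and $s\ge0$ we have $\sigma(z+\theta s)-\sigma(z)\ge(\theta s-B)_+^p$. Because $\theta^p>\theta$, it follows that
\[
 f(z+\theta s)-f(z)+\theta s^p\le C_g\theta s+\theta s^p-(\theta s-B)_+^p\le C_{\theta,B}\min\{s,1\}.
\]
This proves \eqref{bar}, and $-y$ is treated in the same way. Now take $B=0$. Comparison gives $\pm y-\theta\Phi\le Z(t)$, where $\dot Z=C_gZ-Z^p+C$, $Z(0)=\|y_0\|_\infty$, and $C$ depends on $\theta$. This implies \eqref{univ}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:limit}(a)}
We apply Lemma~\ref{L:bar} with $w=w_n\coloneqq n+v\|u_n\|_{L^\infty((0,T)\times\Omega)}$. By \eqref{prof1}, $F\overset*\rightharpoonup K$.

Let $\eta$ be a smooth $h$-periodic cutoff, even about the centers, which vanishes within distance $\ell$ of them and equals $1$ beyond distance $2\ell$. We choose it with $|\nabla\eta|\le C/\ell$ and $|\Delta\eta|\le C/\ell^2$. Since $M\ell^{d-2}=1$,
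\[
 \|1-\eta\|_1+\|\nabla\eta\|_1\le C\ell,\qquad \|\Delta\eta\|_1\le C .
\]
On the support of $\eta$ the control vanishes, and $y_n$ is bounded uniformly in $n$, by \eqref{univ} and \eqref{prof2}. We have
\[
 (\partial_t-\Delta)(\eta y_n)=\bigl(\eta f(y_n)+y_n\Delta\eta\bigr)-2\operatorname{div}(y_n\nabla\eta).
\]
In Duhamel's formula, the last term contributes $O(\ell)$ in $C([0,T];L^1)$. The bracket is bounded in $L^\infty(0,T;L^1)$, so its contribution is bounded in $L^\infty(0,T;W^{1,1})$ and equicontinuous with values in $L^1$. Also $\eta y_0\to y_0$ in $L^1$. Hence a subsequence of $\eta y_n$ converges in $C([0,T];L^1)$ to a bounded function $y$. It satisfies $y(0)=y_0$ and has the same reflection symmetries as $y_n$. Along this subsequence, $y_n\to y$ in measure, uniformly in $t$.

Fix $\theta\in(1,2]$ and $B>\sup|y|$, and let $z_n=y_n-\theta\Phi$. By \eqref{univ} and \eqref{minPhi}, the functions $z_n$ are uniformly bounded from above and converge to $y$ in measure. Kato's inequality and \eqref{bar} give, in $(0,T)\times\R^d$,
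\[
 (\partial_t-\Delta)\max\{z_n,-B\}\le1_{\{z_n>-B\}}\bigl(f(z_n)+\theta F+C\min\{\Phi,1\}\bigr).
\]
The right-hand side is uniformly bounded, and the indicator tends to $1$ in measure. Passing to the limit, we find that the distribution $u\coloneqq\partial_ty-\Delta y-f(y)$ satisfies $u\le\theta K$. The same argument for $-y_n$ gives $u\ge-\theta K$. Letting $\theta\to1$, we conclude that $u$ is a function with $|u|\le K$. \qed

\subsection{Proof of Theorem~\ref{T:limit}(b) and (c)}
Let $\|y_0\|_\infty\le R$. All limits below are uniform in such $y_0$.

Suppose first that $w$ is piecewise constant in $t$, with finitely many jumps, and continuous in $x\in\overline\Omega$. Let $w_j(t)$ be its mean on $Q_j$, and set
\[
 \Phi_n=\sum_j\Phi^{w_j(t)}(\cdot-x_j),\qquad F_n=\sum_jF^{w_j(t)}(\cdot-x_j).
\]
Let $z_n$ and $y$ solve \eqref{sys} with the sources $F_n$ and $\fs(w)$. They are uniformly bounded, and $F_n\overset*\rightharpoonup\fs(w)$ by \eqref{prof1}. Thus \eqref{comp} and Gronwall's inequality show that $z_n\to y$ uniformly.

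Between the jump times, $z_n+\Phi_n$ satisfies the equation and the boundary conditions with the source $Pw+r_n$, where
\[
 r_n=f(z_n)-f(z_n+\Phi_n)-\sigma(\Phi_n),\qquad |r_n|\le C\bigl(|\Phi_n|+|\Phi_n|^{p-1}\bigr).
\]
By \eqref{prof3}, $\Phi_n(t)$ is bounded in $L^p$ and is $O(h^2)$ in $L^1$. Hence $r_n\to0$ in $L^\infty(0,T;L^1)$. The initial error and the jumps of $z_n+\Phi_n$ are also $O(h^2)$ in $L^1$. Now \eqref{L1} gives $y_n\to y$ in $C([0,T];L^1)$.

By \eqref{L1}, the maps $w\mapsto y_n$ and $w\mapsto y$ are Lipschitz from $L^1((0,T)\times\Omega)$ into $C([0,T];L^1)$, uniformly in $n$. By density, the convergence holds for all bounded $w$. It is uniform over any family of such $w$ which is relatively compact in $L^1$.

If $|u|\le K$ and $0<\varepsilon<1$, then $(1-\varepsilon)u=\fs(w_\varepsilon)$ for a bounded measurable $w_\varepsilon$, because $\fs$ is continuous and monotone. A diagonal choice $\varepsilon=\varepsilon_n\to0$ completes the proof of (b).

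For (c), let $y$ be the solution with the feedback $\fs(\KK(y))$. As $y_0$ varies, the functions $w=\KK(y)$ form a relatively compact subset of $L^1((0,T)\times\Omega)$, by parabolic smoothing. So the solutions $\hat y_n$ with the controls $P\KK(y)$ converge to $y$, uniformly in $y_0$. By \eqref{L1},
\[
 \|y_n(t)-y(t)\|_1\le\|\hat y_n(t)-y(t)\|_1+C\int_0^t\|y_n(s)-y(s)\|_1\,\ed s,
\]
and Gronwall's inequality finishes the proof. \qed

\section{The exact number of actuators}\label{S:const}

Theorem~\ref{T:limit} concerns a finite time interval. We now show that the saturation level $K$ also decides the behavior for all times.

\begin{theorem}\label{T:thr}
Let the hypotheses of Theorem~\ref{T:const} and \eqref{seq} hold.
\begin{enumerate}
\item[(a)] If $K<K_R$, there is a constant state $y_0$, with $|y_0|\le R$, which for all large $n$ is driven to zero by no control supported in $\omega$.
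\item[(b)] If $K>K_R$ and $\mu>0$, there are $\lambda,C>0$ such that, for all large $n$,
\[
 \|y(t)\|_1\le C\ex^{-\mu t}\|y_0\|_1\qquad\text{for all }t\ge0\text{ and }\|y_0\|_\infty\le R .
\]
In case {\rm(A)} the feedback is $-\lambda Py$. In case {\rm(B)} it is $-\lambda P(y_+)$ up to a time independent of $(n,y_0)$, and $-\lambda Py$ afterwards.
\end{enumerate}
\end{theorem}

In case (A) put $\tilde f=f$. In case (B) put
\[
 \tilde f(y)=2\min\{y_+,R+1\}^p-\sigma(y).
\]
Then $\tilde f$ satisfies \eqref{absorb}, $\tilde f\le f$, and $\tilde f=f$ on $(-\infty,R+1]$. Below, $C_g$ refers to $\tilde f$.

\subsection{Proof of Theorem~\ref{T:thr}(a)}
After replacing $y$ by $-y$ in case (A) if necessary, we find $\theta\in(1,2]$ and finite numbers $0<s_0<s_1\le R$ with $\tilde f(s_0)>\theta K$. Let $y_0\equiv s_1$. Suppose that for infinitely many $n$ there are a control $u_n$ and a time $T_n$ such that the solution has $L^1$ norm at most $s_0/2$ at $T_n$. By comparison, the solution $y_n$ with the reaction $\tilde f$ and the same control satisfies $\|y_n(T_n)_+\|_1\le s_0/2$.

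Apply Lemma~\ref{L:bar} on $[0,T_n]$, with $B=s_1$ and with some $w_n\ge n$. The function $z=y_n+\theta\Phi$ satisfies
\[
 \partial_tz-\Delta z\ge\tilde f(z)-\theta K-q_n\quad\text{in }\{z\le s_1\},\qquad q_n\coloneqq\theta(F-K)+C\min\{\Phi,1\}.
\]
By \eqref{prof1} and \eqref{minPhi}, $q_n\overset*\rightharpoonup0$. Hence $\xi_n=(1-\Delta)^{-1}q_n\to0$ uniformly. For large $n$, the function $\underline z=s_0-\xi_n$ satisfies $\underline z\le s_1\le z(0)$ and
\[
 -\Delta\underline z=\xi_n-q_n\le\tilde f(\underline z)-\theta K-q_n .
\]
The differential inequality for $z$ holds wherever $z<\underline z$, so comparison gives $z\ge\underline z$. Thus $y_n(T_n)\ge s_0-\xi_n-\theta\Phi$. By \eqref{minPhi}, $\|y_n(T_n)_+\|_1\ge s_0-o(1)$, which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{T:thr}(b)}
Choose $w_1>0$ with $\fs(w_1)>K_R$. Since $\Theta$ is nondecreasing and $\Theta'(0)=1$, there is $c_1>0$ with $\fs(w)\ge c_1w$ on $[0,w_1]$. Fix
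\[
 \lambda>\max\{C_g/c_1,\ \mu+1+2C_1\},
\]
where $C_1$ is the constant in Theorem~\ref{T:stab} for $f$. Let $\KK(s)=-\lambda s$ in case (A), and $\KK(s)=-\lambda s_+$ in case (B). The right-hand side of
\begin{equation}\label{ode}
 \dot s=\tilde f(s)+\fs(\KK(s))
\end{equation}
has the sign of $-s$ for $0<|s|\le R$. For $s<0$ in case (B) this is clear. Otherwise we use $\tilde f(s)\sign s\le C_g|s|$ if $\lambda|s|\le w_1$, and $\tilde f(s)\sign s\le K_R$ if $\lambda|s|\ge w_1$.

Let $y_n$ be the solution with the reaction $\tilde f$ and the feedback $P\KK(y_n)$. By \eqref{L1}, the map $y_0\mapsto y_n(t)$ fixes zero and has Lipschitz constant at most $\ex^{(C_g+\lambda)t}$ in $L^1$.

\smallskip\noindent\emph{Step 1: smoothing.}
Kato's inequality gives $(\partial_t-\Delta)|y_n|\le C_g|y_n|+\lambda P|y_n|$. We use Duhamel's formula on $[t/2,t]$, together with Propositions~\ref{P:norms} and~\ref{P:heat}(b). For $t\le1$ and any $y_0\in L^\infty(\Omega)$, we obtain
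\[
 |y_n(t)|\le Ct^{-d/2}\|y_0\|_1+C(t+W)\sup_{t/2\le s\le t}\|y_n(s)\|_h .
\]
Since $\|W\|_h\le Ch^2$, the finite quantity $X=\sup_{0<t\le2t_0}t^{d/2}\|y_n(t)\|_h$ satisfies $X\le C\|y_0\|_1+C(t_0+h^2)X$. Fix $t_0$ small. For large $n$ the last term can be absorbed, and so
\begin{equation}\label{smooth}
 |y_n(t)|\le C_4\|y_0\|_1(1+W),\qquad t_0\le t\le2t_0 .
\end{equation}

\smallskip\noindent\emph{Step 2: finite $R$.}
Put $b=C_1\lambda$, $R_0=\min\{1,\frac12\kappa_\infty b^{-p'}\}$, and $\delta=R_0/C_4$. Let $y$ be the solution with the reaction $\tilde f$ and the feedback $\fs(\KK(y))$. It lies between the solutions of \eqref{ode} issued from $\pm R$. Hence $|y|\le R$, and $\|y(T)\|_\infty\le\delta/2$ for some $T$ independent of $y_0$. Theorem~\ref{T:limit}(c) gives $\|y_n(T)\|_1\le\delta$ for large $n$. By \eqref{smooth},
\begin{equation}\label{enter}
 |y_n(T+t_0)|\le r(1+W),\qquad r\coloneqq C_4\|y_n(T)\|_1\le\min\{R_0,C\|y_0\|_1\}.
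\end{equation}

In case (B) we must check that $y_n$ solves the original equation on $[0,T+t_0]$. The control is nonpositive, so $(\partial_t-\Delta)(y_n)_+\le(R+1)^p$. Let $\tau=\frac12(R+1)^{-p}$. Then $y_n\le R+\frac12$ for $t\le\tau$, and for $\tau\le t\le T+t_0$
\[
 y_n(t)\le\ex^{\tau\Delta}\bigl(y_n(t-\tau)_+\bigr)+\tfrac12\le R+\tfrac12+C\tau^{-d/2}\|y_n(t-\tau)-y(t-\tau)\|_1 .
\]
Thus $y_n\le R+1$ for large $n$, and $\tilde f(y_n)=f(y_n)$.

From time $T+t_0$ on we use the feedback $-\lambda Py$ and the original reaction $f$. For large $n$, condition \eqref{suff} holds with the radius $R_0$. By \eqref{enter}, Theorem~\ref{T:stab} applies with the rate $\mu+1$. Since $\|1+bW\|_1\le C$, this proves the assertion for finite $R$, even with the rate $\mu+1$.

\smallskip\noindent\emph{Step 3: $R=+\infty$ in case {\rm(A)}.}
By \eqref{smooth}, on $[t_0,2t_0]$ the control is bounded by $v^{-1}w1_\omega$ with $w=C\|y_0\|_1$. We apply \eqref{univ} with initial time $t_0$, and then \eqref{prof3}. This gives
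\[
 |y_n(2t_0)|\le R_1+2\Phi,\qquad \|\Phi\|_1\le Ch^2\|y_0\|_1,
\]
with $R_1$ independent of $(n,y_0)$. Let $\hat y_0$ be the truncation of $y_n(2t_0)$ at the levels $\pm R_1$. Then $\|\hat y_0\|_1\le C\|y_0\|_1$ and $\|y_n(2t_0)-\hat y_0\|_1\le Ch^2\|y_0\|_1$. Step~2 applies to $\hat y_0$, with the radius $R_1$ and the same $\lambda$. By the Lipschitz dependence on the initial state,
\[
 \|y_n(2t_0+t)\|_1\le C\bigl(\ex^{-(\mu+1)t}+h^2\ex^{(C_g+\lambda)t}\bigr)\|y_0\|_1 .
\]
Choose first $t$ and then $n$ so large that the factor is at most $\ex^{-\mu(2t_0+t)}$. Since $y_0$ is arbitrary, iteration gives the result. \qed

\subsection{Proof of Theorem~\ref{T:const}}
Let $a_*$ be the claimed limit. Suppose that $v_n\to0$ and $M_n/\fm(v_n)\to a\in[0,+\infty)$. By \eqref{kappa}, $\kappa_n\to d^ka$ in the critical case, and $\kappa_n\to a^{2p'/d}$ in the supercritical case. Hence $\Theta_\infty\lim\kappa_n-K_R$ has the sign of $a-a_*$.

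For $a>a_*$, take $N_n=\lceil(a\fm(v_n))^{1/d}\rceil$. Theorem~\ref{T:thr}(b) shows that $\limsup_{v\to0}M_*/\fm(v)\le a$.

Suppose now that $M_*(v_n,R)/\fm(v_n)\to a<a_*$ along some sequence $v_n\to0$. If $a>0$, this contradicts Theorem~\ref{T:thr}(a). If $a=0$, note that replacing $N$ by $3N$ while keeping $\rho$ enlarges $\omega$ and multiplies $\kappa$ by $3^d$. Repeating this, we can arrange that $\kappa_n\in[3^{-d}\bar\kappa,\bar\kappa]$, where $\bar\kappa=K_R/(2\Theta_\infty)$. The new volumes $\kappa_n\rho^d/\fc(\rho)$ still tend to zero. A subsequence again contradicts Theorem~\ref{T:thr}(a). \qed

\section{Examples and remarks}\label{S:ex}

\subsection{Power reactions in case $\Omega\subset\R^3$}
The critical exponent is $p=3$. For a quadratic reaction, such as that of the Fisher equation, the number of actuators can be chosen independently of their volume, for either feedback. Under Neumann boundary conditions, Theorem~\ref{T:const} gives the following asymptotics as $v\to0$:
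\begin{align*}
 f&=\beta y-y^3,\quad\beta>0,\quad\sqrt{\beta/3}\le R\le+\infty:& M_*&\sim\frac{\beta^{3/2}}{9\sqrt2\,\pi}\sqrt{\log\tfrac1v},\\
 f&=|y|^3,\quad 0<R<+\infty:& M_*&\sim\frac{R^3}{2\sqrt6\,\pi}\sqrt{\log\tfrac1v},\\
 f&=y^4,\quad 0<R<+\infty:& M_*&\sim\bigl(R^4/\Theta_\infty\bigr)^{9/8}v^{-1/8}.
\end{align*}
In the first line $K_R=2(\beta/3)^{3/2}$. In the last line $\Theta_\infty$ is given by the elliptic problem in Section~\ref{sS:profiles}, and we have no closed formula for it.

\subsection{Remarks on the scope of the results}
Theorem~\ref{T:order} gives the sharp order for the class \eqref{growth} as a whole, and not for each of its members. In particular, we prove no lower bound for the focusing odd power $|y|^{p-1}y$. The one-dimensional result in \cite{cubic} shows that this nonlinearity can behave quite differently from $|y|^p$.

The shape of the actuators matters. Thin plates can have small volume and capacity bounded away from zero, and then Theorem~\ref{T:cap} does not apply. The constant in Theorem~\ref{T:const} is that of the regular grid, and we do not claim that this placement is optimal. Convection terms and general domains are not treated here.

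\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Proof of Proposition~\ref{P:norms}}\label{A:norms}
The bounds for $1$ and $W$ follow from $D\le Ch$ and $\nu<d$. Next,
\[
 \|W^p\|_*=h^{d(p-1)}\Bigl(\int_{hQ}(\rho+|x|)^{-\nu p}\,\ed x+\sup D^{d-\nu p}\Bigr).
\]
In the three cases, the bracket is at most $C$, $C\log\frac\ex\rho$, and $C\rho^{d-\nu p}$. Each of these equals $C\fc(\rho)^{1-p}$. Since $D\le C\rho$ on $\omega$, we have
\[
 \Bigl\|\sum_j m_j\rho^{-d}1_{\omega_j}\Bigr\|_*\le Ch^{-d}\max_j|m_j| ,
\]
which gives the bound for $P$.

For $P^E$, let first $d=1$. Put $e_m=\sin(m\pi\,\cdot)$, $1\le m\le N$, in the Dirichlet case, and $e_m=\cos(m\pi\,\cdot)$, $0\le m<N$, in the Neumann case. The mean of $e_m$ on $\omega_i$ is $e_m(x_i)/\tau_m$, where $\tau_0=1$ and $\tau_m=\frac{m\pi\rho/2}{\sin(m\pi\rho/2)}$. These numbers increase with $m$ and lie in $[1,\frac\pi2]$. Define
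\[
 l_j(x)=\frac2N\sideset{}{'}\sum_m\tau_me_m(x_j)e_m(x)
 =\frac1N\sideset{}{'}\sum_m\tau_m\bigl(\cos m\pi(x-x_j)\mp\cos m\pi(x+x_j)\bigr),
\]
where the prime means that the term with $m\in\{0,N\}$ is halved. By the orthogonality of the discrete sine and cosine transforms (cf.~\cite{RS}), the mean of $l_j$ on $\omega_i$ is $\delta_{ij}$. We have
\[
 \sin\tfrac\pi2(x+x_j)\ge|\sin\tfrac\pi2(x-x_j)|\ge|x-x_j|,
\]
so summation by parts gives $|l_j(x)|\le C(1+N|x-x_j|)^{-1}$.

In dimension $d$, let $l_j\in E_M$ be the corresponding products. Then $P^Ez=\sum_j\rho^{-d}(z,l_j)_{L^2}1_{\omega_j}$, and
\[
 |(z,l_j)_{L^2}|\le h^d\|z\|_h\sum_i\sup_{Q_i}|l_j|\le Ch^d(\log\ex N)^d\|z\|_h .
\]
This finishes the proof. \qed

\subsection{Proof of Proposition~\ref{P:heat}}\label{A:heat}
Fix $x$. Call a cell \emph{near} if its distance to $x$ is at most $\sqrt d\,h$. There are at most $C$ near cells. If $x',x''$ belong to one of the other cells, then $|x-x''|\le2|x-x'|$, and so $H_s(x-x')\le2^dH_{4s}(x-x'')$. Averaging in $x''$ and summing, we see that these cells contribute at most $2^d\|z\|_h$ to $\ex^{s\Delta}|z|(x)$, for every $s>0$ and every $z$. For (a) and (b), it remains to consider a near cell $Q_j$. Put $r_j=|x-x_j|$ and $D_j=\rho+r_j\ge D(x)$.

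(a) Where $|x'-x_j|\ge r_j/2$, we have $W(x')\le Ch^dD_j^{-\nu}\le CW(x)$. On the rest of $Q_j$ we have $H_t(x-x')\le Cr_j^{-d}$, and the integral of $W$ there is at most $Cr_j^dh^dD_j^{-\nu}$. So $Q_j$ contributes at most $CW(x)$ to $\ex^{t\Delta}W(x)$.

(b) The kernel $H_s$ is radially decreasing, and $\int_0^1H_s(\xi)\,\ed s\le C|\xi|^{-\nu}$. Since $\int_{Q_j}|z(s)|\le h^d$, the points with $|x-x'|\ge D_j/2$ contribute at most $Ch^dD_j^{-\nu}$. At the other points of $Q_j$ we have $D(x')\ge D_j/2$, and hence $|z(s,x')|\le Ch^dD_j^{-d}$. They contribute at most
\[
 Ch^dD_j^{-d}\int_{|\xi|<D_j/2}|\xi|^{-\nu}\,\ed\xi\le Ch^dD_j^{-\nu}\le CW(x).
\]

(c) For $s\le h$ we use (b). Let $s\ge h\ge h^2$. For $x',x''$ in any cell $Q_j$, the Gaussian bound for $\nabla H_s$ gives
\[
 |H_s(x-x')-H_s(x-x_j)|\le Chs^{-1/2}H_{4s}(x-x'').
\]
Hence $|\ex^{s\Delta}z(s)|\le Chs^{-1/2}$ if $z(s)$ has zero mean on every cell. If $z(s)\in E_M^\perp$, its expansion contains only frequencies $m\in\mathbb Z^d$ with $|m|\ge N$, and so
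\[
 |\ex^{s\Delta}z(s)|\le2^d\|z(s)\|_1\sum_{|m|\ge N}\ex^{-\pi^2|m|^2h}\le CN^{d/2}\ex^{-\pi^2N/2}\le Ch .
\]
Integration against $\ex^{-s}$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{P:prof}}\label{A:prof}
The function $\psi_s$ is the increasing limit of the Dirichlet solutions in large balls. It is unique and nondecreasing in $s$, and
\begin{equation}\label{psi}
 0\le\psi_s\le sG*1_Q,\qquad \int\psi_s^p\le s,\qquad \psi_s=G*(s1_Q-\psi_s^p).
\end{equation}
By the Keller--Osserman estimate \cite{Kel,Oss}, a nonnegative solution of $\Delta\psi=\psi^p$ in a ball of radius $r$ is at most $Cr^{-2k}$ at the center. So $\psi_s\le C$ on $|x|=\sqrt d$, and the maximum principle gives
\begin{equation}\label{KO}
 \psi_s\le CG\quad\text{for }|x|\ge\sqrt d,\qquad\text{uniformly in }s .
\end{equation}
For $m\ge0$, the function $\phi_m(x)=\rho^{-2k}\psi_{m\rho^{2p'-d}}(x/\rho)$ solves $-\Delta\phi_m+\phi_m^p=m\rho^{-d}1_{\rho Q}$. Writing $\fc=\fc(\rho)$, we claim that
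\begin{equation}\label{far}
 \sup_{s\ge0}\ \sup_{\ell\le|x|\le h}\Bigl|\frac{\phi_{s\fc}(x)}{\fc\,G(x)}-\Theta(s)\Bigr|\to0 .
\end{equation}

\smallskip\noindent\emph{The supercritical case.}
The quotient in \eqref{far} equals $(\psi_s/G)(x/\rho)$, and $\ell/\rho\to+\infty$. So we have to show that $\psi_s/G\to\Theta(s)$ at infinity, uniformly in $s$.

Let $\chi_0\in C_c^\infty(\R^d)$ equal $1$ on $|x|\le2\sqrt d$, and put $q_s=-\Delta((1-\chi_0)\psi_s)$. Then $(1-\chi_0)\psi_s=G*q_s$ and $\int q_s=\Theta(s)$. By \eqref{KO} and interior gradient estimates, $|q_s(x)|\le C(1+|x|)^{-(d-2)p}$ uniformly in $s$. For large $|x|$ it follows that
\[
 \Bigl|\frac{\psi_s(x)}{G(x)}-\Theta(s)\Bigr|\le C\int\Bigl|\frac{G(x-x')}{G(x)}-1\Bigr|(1+|x'|)^{-(d-2)p}\,\ed x' .
\]
As $|x|\to+\infty$, the part with $|x-x'|\ge|x|/2$ tends to zero by dominated convergence. The other part is $O(|x|^{d-(d-2)p})$. This proves \eqref{far}.

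As the limit of $\psi_s/G$, the function $\Theta$ is nondecreasing and bounded. The function $s-\Theta(s)=\int\psi_s^p$ is also nondecreasing, and by \eqref{psi} it is $O(s^p)$. Hence $\Theta$ is $1$-Lipschitz and $\Theta'(0)=1$.

\smallskip\noindent\emph{The critical case.}
The properties of $\Theta$ follow from its formula. The quotient in \eqref{far} equals $\fc^{-1}(\psi_{s\fc}/G)(x/\rho)$. Since $h^d=\fc/\kappa_n$, we have $\log(1/\ell)=O(\log\log(1/\rho))$. Therefore
\begin{equation}\label{logs}
 \fc^{1/k}\log(|x|/\rho)\to1,\qquad\text{uniformly for }\ell\le|x|\le h .
\end{equation}
For $A,b>0$ and $|x|\ge r_1\ge\sqrt d$, define
\[
 \Psi_{A,b}(x)=A\,G(x)L(x)^{-k},\qquad L(x)=(A/b)^{1/k}+\log(|x|/r_1).
\]
Then $\Psi_{A,b}=bG$ on $|x|=r_1$, and a direct computation gives
\[
 -\Delta\Psi_{A,b}+\Psi_{A,b}^p=\gamma A|x|^{-d}L^{-k-1}\Bigl((\gamma A)^{1/k}-2k^2-\frac{k(k+1)}L\Bigr).
\]
So $\Psi_{A,b}$ is a subsolution if $A=\Theta_\infty$. It is a supersolution if $b$ is given and $A$ is large, and also if $A>\Theta_\infty$ is given and $b$ is small.

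By \eqref{KO} and the first kind of supersolution, $\psi_m\le CG\,(\log|x|)^{-k}$ for $|x|\ge\sqrt d$ and all $m$. Given $A>\Theta_\infty$, we can thus use the second kind, with $r_1$ large and independent of $m$. Together with \eqref{logs}, this shows that the quotient in \eqref{far} is at most $\Theta_\infty+o(1)$, uniformly in $s$.

Now fix $s>0$ and $\varepsilon\in(0,1)$, and let $m=s\fc\to0$. Choose $r_1$ such that $|G*1_Q-G|\le\frac\varepsilon2G$ on $|x|=r_1$. By \eqref{psi}, $0\le mG*1_Q-\psi_m\le Cm^p$. Hence $|\psi_m-mG|\le\varepsilon mG$ on $|x|=r_1$ for large $n$, and comparison gives
\[
 \Psi_{\Theta_\infty,\,(1-\varepsilon)m}\le\psi_m\le\Psi_{(1+\varepsilon)\Theta_\infty,\,(1+\varepsilon)m}\qquad\text{for }|x|\ge r_1 .
\]
By \eqref{logs}, the quotient in \eqref{far} lies between $(1-\varepsilon)\Theta(s)-o(1)$ and $(1+\varepsilon)\Theta(s)+o(1)$. So it converges to $\Theta(s)$ for each $s$, uniformly in $x$. The quotient is nondecreasing in $s$ and at most $\Theta_\infty+o(1)$, and $\Theta$ is continuous on $[0,+\infty]$. A finite partition of $[0,+\infty]$ then gives \eqref{far}.

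\smallskip\noindent\emph{Construction of $\Phi^w$ and $F^w$.}
Let $\chi(x)=\chi_1(x/h)$, where $\chi_1$ is a smooth cutoff which equals $1$ on $|x|\le\frac14$ and vanishes for $|x|\ge\frac13$. For $w\ge0$ take $\phi=\phi_m$ with $m=h^dw$, and set
\[
 \Phi^w=\chi\phi,\qquad F^w=2\nabla\chi\cdot\nabla\phi+\phi\Delta\chi+(\chi-\chi^p)\phi^p .
\]
We extend both oddly in $w$. The stated equation holds because $m\rho^{-d}=w/v$ and $\chi=1$ on $\rho Q$. Estimate \eqref{prof3} follows from \eqref{psi} by scaling. Estimate \eqref{prof2} follows from \eqref{far} and $\fc=\kappa_nh^d$.

By \eqref{far} we also have $\phi\le Ch^2$ for $h/8\le|x|\le h$. Interior estimates give $|\nabla\phi|\le Ch$ on the support of $\nabla\chi$, and hence $|F^w|\le C$. Finally, $-\int G\Delta\chi=1$ and $\int G|\Delta\chi|\le C$. Since $m/\fc=w/\kappa_n$, relation \eqref{far} yields
\[
 h^{-d}\int F^w=-h^{-d}\int\phi\Delta\chi+O(h^{2p})=\kappa_n\Theta(w/\kappa_n)+o(1)=\fs(w)+o(1).
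\]
The last step is uniform in $w$, because $\Theta$ is continuous and has a limit at infinity. \qed

\begin{thebibliography}{99}

\bibitem{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.

\bibitem{AnT} S. Ani\c ta and D. Tataru, Null controllability for the dissipative semilinear heat equation, \emph{Appl. Math. Optim.} 46 (2002).

\bibitem{AKR} B. Azmi, K. Kunisch, and S.~S. Rodrigues, Saturated feedback stabilizability to trajectories for the Schl\"ogl parabolic equation, arXiv:2111.01329.

\bibitem{AKR2} B. Azmi, K. Kunisch, and S.~S. Rodrigues, Stabilizability of parabolic equations by switching controls based on point actuators, arXiv:2406.07997.

\bibitem{AzT} A. Azouani and E.~S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm, \emph{Evol. Equ. Control Theory} 3 (2014).

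\bibitem{BP} P. Baras and M. Pierre, Singularit\'es \'eliminables pour des \'equations semi-lin\'eaires, \emph{Ann. Inst. Fourier} 34 (1984).

\bibitem{BV} H. Brezis and L. V\'eron, Removable singularities for some nonlinear elliptic equations, \emph{Arch. Rational Mech. Anal.} 75 (1980).

\bibitem{CM} D. Cioranescu and F. Murat, Un terme \'etrange venu d'ailleurs, in \emph{Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar}, Vol.~II, Pitman, 1982.

\bibitem{DGS} J.~I. D\'iaz, D. G\'omez-Castro, and T.~A. Shaposhnikova, \emph{Nonlinear Reaction-Diffusion Processes for Nanocomposites}, De Gruyter, 2021.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000).

\bibitem{Kel} J.~B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10 (1957).

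\bibitem{KR} K. Kunisch and S.~S. Rodrigues, Explicit exponential stabilization of nonautonomous linear parabolic-like systems by a finite number of internal actuators, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).

\bibitem{KRW} K. Kunisch, S.~S. Rodrigues, and D. Walter, Learning an optimal feedback operator semiglobally stabilizing semilinear parabolic equations, arXiv:2103.10482.

\bibitem{KRW2} K. Kunisch, S.~S. Rodrigues, and D. Walter, Stabilizability for nonautonomous linear parabolic equations with actuators as distributions, arXiv:2308.08932.

\bibitem{MP} M. Marcus and A.~C. Ponce, Reduced limits for nonlinear equations with measures, \emph{J. Funct. Anal.} 258 (2010).

\bibitem{Oss} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957).

\bibitem{Rod} S.~S. Rodrigues, Semiglobal exponential stabilization of nonautonomous semilinear parabolic-like systems, arXiv:1903.07667.

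\bibitem{RS} S.~S. Rodrigues and K. Sturm, On the explicit feedback stabilization of one-dimensional linear nonautonomous parabolic equations via oblique projections, \emph{IMA J. Math. Control Inform.} 37 (2020).

\bibitem{Ver} L. V\'eron, Comportement asymptotique des solutions d'\'equations elliptiques semi-lin\'eaires dans $\R^N$, \emph{Ann. Mat. Pura Appl.} 127 (1981).

\bibitem{cubic} \emph{Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation}, preprint, arXiv:2612.36364.

\end{thebibliography}

\end{document}
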